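# Lossless Is Not Costless: Second-Order Coupled Minimax Risk for Reduced Statistical Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When a growing reduction leaves target variation of order $T^{-1/2}$ unobserved, the scaled minimax absolute risk converges to the largest scalar risk on a coupled noise–radius frontier. Below a threshold, this limit equals that of full observation. We strengthen the limit theorem to two-sided error bounds and exact second-order expansions. Below the threshold, for sufficiently smooth targets, the next term has order $T^{-1/3}$. Its coefficient is given by a nonlinear Airy eigenvalue that decreases strictly with the omitted radius. Under a nondegeneracy condition, every positive omission therefore has a cost, and the usual prefix estimator is not second-order minimax. The smoothness threshold for this expansion is sharp. For Poisson counts we also resolve the transition: the frontier overstates the risk by an explicit multiple of $T^{-2/3}(\log T)^{4/3}$ at the threshold, and is accurate to $O(T^{-1})$ above it.

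## 1 Introduction

A limiting risk constant cannot rank designs that share it. With parameter-dependent information, a whole interval of observation resolutions can share the constant of full observation. We calculate the precision that separates these designs and construct estimators that attain it.

### 1.1 Motivating settings

**Choosing coverage.** A count study may record only the first $k$ components of an intensity, although its target involves all of them. First-order theory can declare coverage beyond a critical resolution useless. The value of that coverage lies in the next term of the risk.

**Planning near full precision.** A limiting formula supports a design decision only if its error is smaller than the permitted risk inflation. Tolerances that shrink with the sample size thus require remainder bounds in both directions.

### 1.2 Statistical problem and contribution

Let $R_F^*(T)$ and $R_E^*(T)$ be the minimax absolute risks for a linear target over a Sobolev ball, under reduced and full observation. Put $\Lambda_T=R_F^*(T)/R_E^*(T)$. Zhu, Shao, Liu and Hu (2026, Theorem 4) proved that
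$$\sqrt T R_F^*(T)\to H(b),$$
where $b$ is the limit of the scaled omitted radius $b_T$. Here $H$ maximizes the scalar risk of Tetenov (2012) over jointly attainable noise levels and radii. They showed that $H$ can be constant on an interval $[0,b_{\rm free}]$. Their theorem gives no rate, although their supplement has finite-sample Gaussian brackets and a one-sided $O(T^{-1/2})$ Poisson bound. Related first-order results include Donoho (1994), Song (2014) and Yang and Wu (2026).

**Rate and exact coefficient.** Theorem 3 bounds the remainder on both sides and identifies the $T^{-1/3}$ term for $b<b_{\rm free}$. Its conditions are quantitative counterparts of those of Zhu et al., and cover their Gaussian, Poisson, Bernoulli and Student-$t_5$ families. Some strengthening is unavoidable: their conditions allow Gaussian variances $\{1+o(1)\}/T$ with arbitrarily slow convergence.

**Three regimes.** Let $H_k$ be the frontier risk computed from the retained coordinates. For Poisson counts and a smooth target with positive weights, Theorems 3 and 4 give the following.

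| Omitted radius | $H_k(b_T)-\sqrt T R_F^*(T)$ |
|---|---|
| below $b_{\rm free}$ | order $T^{-1/3}$, with exact constant |
| at the center of the critical window | order $T^{-2/3}(\log T)^{4/3}$, with exact constant |
| above $b_{\rm free}$ | $O(T^{-1})$ |

The link between second-order minimaxity, least Fisher information and eigenvalue problems is due to Levit (1980, 1982, 1985) and Bickel (1981). Johnstone and MacGibbon (1992) developed it for Poisson means. Those results concern identified parameters, and at $b=0$ our variational problem is a Schrödinger problem of Levit's type. The new feature for $b>0$ is that a prior can correlate the unobserved shift with the observed parameter. This soft-thresholds the prior score and makes the eigenvalue problem nonlinear.

## 2 Experiment and uncertainty

Fix $\beta,L>0$. Let $\|\theta\|^2=L^{-2}\sum_jj^{2\beta}\theta_j^2$, with inner product $\langle\cdot,\cdot\rangle$ and unit ball $\Theta$. The target is $Q(\theta)=\sum_jq_j\theta_j$, where $0\ne q\in\ell^2$. We observe independent coordinates with laws $P_{j,T,\theta_j}$ for $j\le k=k_T\to\infty$, and assume
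$$b_T:=\sqrt T\,L\Big(\sum_{j>k}q_j^2j^{-2\beta}\Big)^{1/2}\to b<\infty .$$
Let $\Theta_k$ consist of the elements of $\Theta$ supported on $j\le k$. By Cauchy–Schwarz and its equality case, $R_T:=\sqrt TR_F^*(T)$ is the minimax absolute risk for
$$\sqrt TQ(\theta)+d,\qquad \theta\in\Theta_k,\quad |d|\le b_T\sqrt{1-\|\theta\|^2},\tag{1}$$
where the data law does not depend on $d$.

Write $\nu_j$ for the inverse information per unit and $V(\theta)^2=\sum_jq_j^2\nu_j(\theta_j)$. With $Z\sim N(0,1)$, put
$$c_0=E|Z|,\qquad G(v,a)=E|vZ+a|,\qquad H(b)=\max_{\theta\in\Theta}G\big\{V(\theta),b\sqrt{1-\|\theta\|^2}\big\}.$$
A subscript $k$ cuts a series at $j=k$, and $H_k$ uses $V_k$ in place of $V$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Constants $c,C>0$ do not depend on $T$, $j$ or the parameter. Statements concern large $T$ and also hold along subsequences.

**(S1)** There are $m_j\ge1$ with $\sum_jq_j^2m_j^2<\infty$ and $\max_{j\le k}m_j\le T$.

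**(S2)** On $|t|\le Lj^{-\beta}$, $\nu_j$ is twice differentiable, $\nu_j\ge cm_j$, and $\nu_j+|\nu_j'|+|\nu_j''|\le Cm_j$.

**(S3)** For $j\le k$, $P_{j,T,t}$ has a positive density, continuously differentiable in $t$, with centered score $\dot\ell_j(t)$. There is a statistic $U_j$ of coordinate $j$ such that, for each $t$, the data can be coupled with a standard normal $\xi_j$ satisfying
$$\Big\|\sqrt{\nu_j(t)/T}\,\dot\ell_j(t)-\xi_j\Big\|_2+\Big\|\sqrt{T/\nu_j(t)}\,(U_j-t)-\xi_j\Big\|_2\le C\sqrt{m_j/T}.$$

The statistics $U_j$ can be constructed from conditions on the model alone.

**Proposition 1 (Models).** *Given (S1), conditions (S2)–(S3) hold when coordinate $j$ is any of the following:*

1. *a $N(\theta_j,m_j/T)$ variable;*
2. *a Poisson count with mean $T(\lambda_{0j}+\theta_j)/m_j$, where $L<\inf_j\lambda_{0j}\le\sup_j\lambda_{0j}<\infty$;*
3. *a sample of size $\lfloor T/m_j\rfloor$ from $p_{\theta_j}$, where $\{p_t:|t|\le L\}$ is an identifiable family of positive densities with positive Fisher information, and the first three $t$-derivatives of $\log p_t(x)$ are continuous in $t$ and bounded in $(t,x)$.*

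*In the first two cases $U_j$ is unbiased.*

The third case contains the Bernoulli-logistic family and both Student-$t_5$ families of Zhu et al. Three sequences measure the omitted variance, the energy cost of the efficient direction, and the normal approximation error:
$$\tau_T=\sum_{j>k}q_j^2m_j,\qquad \omega_T^2=\frac1T\sum_{j\le k}j^{2\beta}q_j^2m_j^2,\qquad \delta_T=\frac1{\sqrt T}+\sqrt T\sup_\theta\sum_{j\le k}|q_j(E_\theta U_j-\theta_j)|.$$
Condition (S3) implies $\delta_T\le CT^{-1/2}\sum_{j\le k}|q_j|m_j$.

## 3 Scalar benchmark: the boundary eigenvalue

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We have $\partial_vG=c_0e^{-a^2/(2v^2)}$ and $\partial_aG=2\Phi(a/v)-1$. Hence, for $v>0$, $G$ is a smooth function of $(v^2,a^2)$ with positive partial derivatives, both equal to $c_0/(2v)$ at $a=0$. Also
$$G(v,a)\le c_0\Big(v+\frac{a^2}{2v}\Big),\qquad G(v,a)=c_0\sqrt{v^2+a^2}\,\Big\{1+\frac{a^4}{12v^4}+O(a^6)\Big\}.\tag{2}$$
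For $0\le\rho<1$ define
$$\lambda(\rho)=\inf_p\mathcal E_\rho(p),\qquad \mathcal E_\rho(p)=\int_0^\infty\Big\{\big(|p'/p|-\rho\sqrt y\big)_+^2+(1-\rho^2)y\Big\}\,p(y)\,dy .$$
The infimum is over absolutely continuous probability densities on $\mathbb R$ that vanish on $(-\infty,0]$.

**Proposition 2 (Boundary eigenvalue).** *The infimum is attained. It is unchanged if $p$ is required to have compact support in $(0,\infty)$ and finite Fisher information. Moreover,*
$$\lambda(\rho)=\sup_{g\in C_c^\infty(\mathbb R)}\ \inf_{y\ge0}\big\{y-2g'(y)-(|g(y)|+\rho\sqrt y)^2\big\}.\tag{3}$$
*The function $\lambda$ is positive, continuous and strictly decreasing, with $\lambda(1-)=0$ and $\lambda(0)=2^{2/3}|a_1|\approx3.7115$, where $a_1$ is the first zero of the Airy function.*

The density $p$ will describe a least-favourable prior, and $g$ a correction to the estimator.

## 4 Second-order coupled risk

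### 4.1 Rate and exact coefficient

Put $M=\max_\Theta V$, $\mathcal M=\{u\in\Theta:V(u)=M\}$ and $b_{\rm free}=\max\{b:H(b)=c_0M\}$. Define
$$D(\theta)=\sum_jq_j^3\nu_j(\theta_j)\nu_j'(\theta_j),\qquad N(\theta)=\frac12\sum_jq_j^2\theta_j\nu_j'(\theta_j).$$
These measure the change of $V^2$ in the efficient and radial directions. The ball $\Theta$ is compact for coordinatewise convergence, and $V,D,N$ are continuous on it by dominated convergence.

If $b_{\rm free}>0$, every $u\in\mathcal M$ satisfies
$$\|u\|=1,\qquad N(u)\ge b_{\rm free}^2.\tag{4}$$
The first assertion follows from strict monotonicity of $G$. For the second, insert $V(su)^2=M^2-\{N(u)+o(1)\}(1-s^2)$ into (2) and let $s\uparrow1$.

**Theorem 3 (Second-order coupled minimax risk).** *Assume (S1)–(S3). Then $H(b_T)-H_k(b_T)\asymp\tau_T$, and the following hold.*

*(a) If $b>0$, then*
$$-C(T^{-1/3}+\omega_T+\delta_T)\le R_T-H_k(b_T)\le C\delta_T .$$

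*(b) If $b>b_{\rm free}$, then $|R_T-H_k(b_T)|\le C(\omega_T^2+\delta_T)$.*

*(c) If $0\le b<b_{\rm free}$ and $\tau_T+\omega_T+\delta_T=o(T^{-1/3})$, then*
$$R_T=c_0M-\frac{c_0}{2M}\,\Gamma(b)\,T^{-1/3}+o(T^{-1/3}),\qquad \Gamma(b)=\min_{u\in\mathcal M}|D(u)|^{2/3}\lambda\Big(\frac b{\sqrt{N(u)}}\Big).\tag{5}$$

No uniqueness or curvature assumption is placed on the maximizers.

**Matching upper and lower bounds.** The prefix estimator $\widehat Q=\sum_{j\le k}q_jU_j$ has maximal scaled risk $H_k(b_T)+O(\delta_T)$, so it misses the second term of (5). We correct it by a function of the estimated variance deficit $M^2-V_k^2$. For the lower bounds we use priors along the efficient direction and bound how much the Bayes rule improves on $\widehat Q$. Supplementary Section B gives the proof.

**Power-law targets.** Let $m_j$ be bounded, $|q_j|\asymp j^{-\gamma}$ and $b>0$. With $r=\beta+\gamma-\frac12$ and $\kappa=(2\gamma-1)/(2r)$, direct summation gives
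$$k\asymp T^{1/(2r)},\qquad\tau_T\asymp T^{-\kappa},\qquad\omega_T=O\big(T^{-\kappa}+\sqrt{\log T/T}\big).$$
The rate condition in (c) holds if $\gamma>(\beta+1)/2$, provided the $U_j$ are unbiased or $\beta\ge1/2$. If $\gamma\le(\beta+1)/2$ and $\delta_T=O(T^{-1/2})$, part (a) gives the exact order $H(b_T)-R_T\asymp T^{-\kappa}$. Since $\kappa<1/3$ when $\gamma<(\beta+1)/2$, the smoothness threshold for (5) cannot be lowered.

### 4.2 Poisson risk transitions

In the Poisson model of Proposition 1, $\nu_j(t)=m_j(\lambda_{0j}+t)$. Thus
$$V(\theta)^2=V(0)^2+2N\langle u,\theta\rangle,\qquad 2N=L\Big(\sum_jq_j^4m_j^2j^{-2\beta}\Big)^{1/2},$$
for a unit vector $u$. Here $\mathcal M=\{u\}$, $N(u)=N$ and $b_{\rm free}=\sqrt N$. The last identity is the threshold of Zhu et al. (2026, Corollary 10); a short derivation is in Section C.1. Write $D=D(u)$, which is positive if all $q_j\ge0$.

**Theorem 4 (Poisson transition).** *Consider the Poisson model under (S1).*

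*(a) For every $b$, $R_T\le H_k(b_T)+C/T$. If $b>\sqrt N$, then also $R_T\ge H_k(b_T)-C\omega_T^2$.*

*(b) Suppose $\sum_jj^{2\beta}q_j^2m_j^2<\infty$ and $D\ne0$. Put*
$$x_T=\Big(\frac{|D|\log T}{2\sqrt T}\Big)^{2/3},\qquad K=\frac1{4N}-\frac1{6M^2}>0.$$
*If $b_T^2/N-1=\{z+o(1)\}x_T$ for some $z\in\mathbb R$, then*
$$R_T=H_k(0)+\frac{c_0}{2M}\Big\{\max_{s\ge1}(zs-Ks^2)+o(1)\Big\}x_T^2 .\tag{6}$$

The frontier $H_k(b_T)$ has the same expansion with $s\ge0$ in place of $s\ge1$. Optimal estimation therefore removes from the frontier a boundary layer of variance deficits smaller than $x_T$.

Under the summability condition in (b), $\omega_T^2=O(1/T)$, and Cauchy–Schwarz gives $\tau_T=o(T^{-1/2})$. This yields the table in Section 1.2, whose middle row is the case $z=0$.

## 5 Statistical design

Let the full experiment observe all coordinates, with the same laws on the retained ones.

**Corollary 5 (Cost of a lossless reduction).** *Take a model of Proposition 1 with bounded $m_j$, $\beta\ge1/2$, $|q_j|\asymp j^{-\gamma}$, $\gamma>(\beta+1)/2$ and $b_{\rm free}>0$. For $0<b<b_{\rm free}$,*
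$$\Lambda_T=1+\frac{\Gamma(0)-\Gamma(b)}{2M^2}\,T^{-1/3}+o(T^{-1/3}).$$
*If $D$ does not vanish on $\mathcal M$, this coefficient is positive and strictly increasing in $b$. In that case an arbitrary cutoff sequence has $\Lambda_T=1+o(T^{-1/3})$ if and only if $k_T/T^{1/(2r)}\to\infty$.*

Critical-order resolution can thus meet any relative tolerance $cT^{-1/3}$, but none of smaller order. In the reference Poisson configuration of Zhu et al. ($q_j=j^{-3/2}$, $\beta=1/2$, $L=0.8$, $m_j=\lambda_{0j}=1$), the coefficient is approximately $0.376\{\lambda(0)-\lambda(b/0.6338)\}$. It rises from $0$ to about $1.40$ across the lossless interval.

## 6 Discussion

The plateau of the limiting risk is not flat at second order. Omitted variation erodes the gain that an estimator draws from the boundary of the parameter set, and $\lambda$ measures what remains. Some cases are left open. For rough targets in the lossless regime we obtain the exact order but no coefficient. The critical window is resolved only for Poisson counts, and we do not identify the $T^{-1}$ term above the threshold.

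# Supplementary Material

Section A proves Proposition 2. Section B proves Proposition 1 and Theorem 3. Section C proves Theorem 4 and Corollary 5. Throughout, $\eta=T^{-1/6}$, and $\operatorname{clip}$ denotes projection onto $[-1,1]$.

## A Scalar benchmark: proof of Proposition 2

Let $A_g(y)$ be the expression in braces in (3), and let $\lambda^*$ be the right side of (3). The value $\mathcal E_\rho(p)$ is finite exactly when $p$ has finite mean and finite Fisher information. For such $p$, with $s=p'/p$,
$$\int A_gp=\int\{y+2sg-(|g|+\rho\sqrt y)^2\}p .$$
The integrand is maximized pointwise by $g=\operatorname{sgn}(s)(|s|-\rho\sqrt y)_+\in L^2(p)$. Density of $C_c^\infty$ in $L^2(p)$ gives $\sup_g\int A_gp=\mathcal E_\rho(p)$. Hence $\lambda^*\le\lambda(\rho)$.

Conversely, let $\mathcal K_g$ be the set of probability measures $P$ on $[0,\infty)$ with $\int A_g\,dP\le\lambda^*$. It is weakly compact, because $A_g$ is continuous and equals $(1-\rho^2)y$ for large $y$. Since $A_g$ is concave in $g$, every convex combination of $A_{g_1},\dots,A_{g_n}$ has minimum at most $\lambda^*$, attained in a common compact interval. The minimax theorem shows that $\bigcap_i\mathcal K_{g_i}$ is nonempty. So some $P$ lies in every $\mathcal K_g$.

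Taking $g=0$ shows that $P$ has finite mean. Then $-2\int g'\,dP\le C+2\int g^2\,dP$ for all $g$, and rescaling $g$ gives $(\int g'\,dP)^2\le C\int g^2\,dP$. As in Huber (1964), the Riesz theorem identifies the distributional derivative of $P$ on $\mathbb R$ as $sP$ with $s\in L^2(P)$. Thus $P$ has an absolutely continuous density $p$ with finite information, and $\mathcal E_\rho(p)\le\lambda^*$. This proves (3), attainment and positivity.

For $\rho_1<\rho_2$ we have $\mathcal E_{\rho_2}(p)\le\mathcal E_{\rho_1}(p)-(\rho_2^2-\rho_1^2)\int yp$. Applied to a minimizer, this gives strict decrease. By its definition and (3), $\lambda$ is both an infimum and a supremum of continuous functions, so it is continuous. Translating a fixed density by $n$ gives $\lambda(1-)\le\int(|s|-\sqrt n)_+^2p\to0$.

With $p=\psi^2$,
$$\mathcal E_\rho(p)=\int\big\{(2|\psi'|-\rho\sqrt y|\psi|)_+^2+(1-\rho^2)y\psi^2\big\}\,dy .$$
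This is continuous on $H_0^1(0,\infty)\cap L^2(y\,dy)$, where $C_c^\infty(0,\infty)$ is dense. Compact supports therefore suffice. At $\rho=0$ it is the quadratic form of $-4\partial_y^2+y$ with a Dirichlet condition, whose ground state is $\operatorname{Ai}(2^{-2/3}y+a_1)$. ∎

## B Coupled risk: proof and model verification

### B.1 Proof of Proposition 1

We use the following result of Rio (2009): a standardized sum of $n$ independent copies of a variable with standardized fourth moment $\mu_4$ can be coupled with a standard normal at $L^2$ distance at most $C\sqrt{\mu_4/n}$.

The Gaussian case is exact. For a Poisson count $Z_j$, take $U_j=m_jZ_j/T-\lambda_{0j}$. Both standardized variables in (S3) equal the standardized count. The count is a sum of $\lceil EZ_j\rceil$ independent, identically distributed Poisson variables with means in $[c,1]$, so Rio's bound applies.

In the third case put $\nu_j=m_j/I$, where $I$ is the Fisher information. Differentiation under the integral gives (S2).

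There is a bounded finite-dimensional statistic $\Psi$ with $|E_t\Psi-E_{t'}\Psi|\ge c|t-t'|$. Indeed, the mean of the score at $t_0$ has derivative $I(t_0)>0$ at $t_0$, so finitely many scores handle a neighborhood of the diagonal $t=t'$. By identifiability and compactness, finitely many indicators handle its complement. Minimum-distance fitting of the sample mean of $\Psi$ gives $\tilde t\in[-L,L]$ with $\|\tilde t-t\|_4\le Cn^{-1/2}$, where $n=\lfloor T/m_j\rfloor$.

Let $\bar s$ be the average score and $U_j=\tilde t+\bar s(\tilde t)/I(\tilde t)$. Then
$$U_j-t-\frac{\bar s(t)}{I(t)}=\frac{\{\bar s'(t)+I(t)\}(\tilde t-t)+O\{(\tilde t-t)^2\}}{I(t)}+\bar s(\tilde t)\Big\{\frac1{I(\tilde t)}-\frac1{I(t)}\Big\}.$$
Each term is a product of two factors of order $n^{-1/2}$ in $L^4$, so the $L^2$ norm is $O(1/n)$. Rio's bound for $\bar s(t)$ gives (S3). Rounding $T/m_j$ changes the normalization by a factor $1+O(1/n)$. ∎

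### B.2 Efficient lines and Bayes regret

Take the couplings in (S3) independent over $j$. Summing the variances and the means of their errors gives, uniformly on $\Theta_k$,
$$S:=\sqrt T\{\widehat Q-Q(\theta)\}=S_0+O_{L^2}(\delta_T),\qquad S_0=\sum_{j\le k}q_j\sqrt{\nu_j(\theta_j)}\,\xi_j\sim N\{0,V_k(\theta)^2\}.\tag{B.1}$$
Given a center $\theta^0\in\Theta_k$, put $v=V_k(\theta^0)$ and
$$h_j=\frac{q_j\nu_j(\theta^0_j)}v\,1\{j\le k\},\qquad\theta(t)=\theta^0+\frac{th}{\sqrt T},\qquad w=\frac{\sqrt T\{\widehat Q-Q(\theta^0)\}}v .$$
Then $c\le v\le C$, $\sup_j|h_j|\le C$, $\|h\|/\sqrt T\le C\omega_T$ and $w-t=S/v$. Let $\ell(t)$ be the log likelihood on this line. Whenever $\theta(t)\in\Theta_k$,
$$V_k\{\theta(t)\}^2=v^2+\frac{tD_k(\theta^0)}{v\sqrt T}+O\Big(\frac{t^2}T\Big),\qquad\|\ell'(t)-(w-t)\|_2\le C\Big(\delta_T+\frac{|t|}{\sqrt T}\Big).\tag{B.2}$$
The first relation is Taylor's formula. For the second, (S3) gives $\ell'(t)=\sum_jh_j\nu_j\{\theta_j(t)\}^{-1/2}\xi_j+O_{L^2}(T^{-1/2})$. The coefficient of $\xi_j$ differs from that in $S_0/v$ by at most $C|q_j|\sqrt{m_j}\,|t|/\sqrt T$.

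Consider a prior on $(t,\varsigma)$, with $\varsigma=\pm1$, such that $\theta(t)$ and $d=\varsigma va(t)$ satisfy (1). After centering and division by $v$, the target is $t+\varsigma a(t)$. Let $\mathrm{Reg}$ be the average risk of $w$ for this target minus the Bayes risk. Then
$$R_T\ge E|S-\varsigma va(t)|-v\,\mathrm{Reg}\ge E\,G\big[V_k\{\theta(t)\},va(t)\big]-C\delta_T-v\,\mathrm{Reg}.\tag{B.3}$$

We control the posterior with a weighted form of the one-dimensional Cheeger inequality (compare Bobkov and Houdré, 1997).

**Lemma B.1.** *Let $f,f_0$ be locally absolutely continuous probability densities on a closed interval, possibly $\mathbb R$. Suppose $f_0>0$ has mode $z_0$ and $\log f_0(z)+z^2/2$ is concave. Then*
$$\int(1+|z-z_0|)\,|f-f_0|\le C\int|f'-ff_0'/f_0| .$$

*Proof.* To the right of $z_0$ we have $(\log f_0)'(z)\le-(z-z_0)$. Hence $\int_{x\ge z}(1+x-z_0)f_0(x)\,dx\le Cf_0(z)$ there, and symmetrically on the left. With $\varrho=f/f_0$, Fubini's theorem gives
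$$\int(1+|z-z_0|)\,|\varrho-\varrho(z_0)|f_0\le C\int|\varrho'|f_0 .$$
The left side also bounds $|\varrho(z_0)-1|$, because $\int\varrho f_0=1$. Finally, $\int(z-z_0)^2f_0\le-\int(z-z_0)f_0'\le1$, so the triangle inequality completes the proof. ∎

**Lemma B.2 (Regret bounds).** *Suppose $\delta_T\le1$, and put $\bar\delta=\delta_T+\|t\|_2/\sqrt T$. In (i) and (ii), let $t$ have a density $\pi$ that is absolutely continuous on $\mathbb R$. Functions inside norms are evaluated at $t$.*

*(i) If $a$ is a bounded constant and $\varsigma$ is an independent fair sign, then $\mathrm{Reg}\le C(\|\pi'/\pi\|_2+\bar\delta)^2$.*

*(ii) Let $a,\sigma,\mu$ be functions on $\mathbb R$ with $0\le a\le\alpha$, $|\sigma|\le\alpha$, $|\mu|\le1$ and $E(\varsigma\mid t)=\mu(t)$. Let $a$, $\sigma$ and $\alpha\mu$ be $\zeta$-Lipschitz. For small $\alpha$ and $\zeta$,*
$$\mathrm{Reg}\le\frac{c_0}2\Big\{\|\sigma+\mu a\|_2+C\big(\|\pi'/\pi-\sigma\|_2+\bar\delta+\zeta+\alpha^3\big)\Big\}^2 .$$

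*(iii) Suppose (1) holds for all $|t|\le A$, with $A$ large. Let $a(0)$ lie in a fixed compact subset of $(0,\infty)$, and let $|a(t)-a(0)|\le C|t|/A$. Then some prior on $[-A,A]\times\{\pm1\}$ has $E\varsigma=0$, $Et^2\le C$ and $\mathrm{Reg}\le C(A^{-1}+\delta_T)^2$.*

*Proof.* Condition on the data, and put $z=t-w$. Let $F$ be the posterior distribution function of $z+\varsigma a(w+z)$. The conditional regret is $\sup_x\int_0^x(1-2F)$, and it is at most $\int|x|\,dF$. We use two consequences.

- (R1) If $\operatorname{sgn}(x)\{2F(x)-1\}\ge c|x|-\epsilon$ for $0<|x|\le2\epsilon/c$, the conditional regret is at most $\epsilon^2/(2c)$. This follows from monotonicity of $F$.
- (R2) Suppose $\int|x|\,dF\le C(1+\epsilon)$. Suppose also that, on $[-1,1]$, $F$ is within $\epsilon$ of a distribution function with median zero and density at least $c$ there. Then the conditional regret is $O(\epsilon^2)$. Use (R1) for small $\epsilon$ and the first moment otherwise.

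*Part (i).* Take $\sigma=0$ in this part. In both (i) and (ii), the posterior density of $z$ is $f(z)\propto\pi(w+z)e^{\ell(w+z)}$. Apply Lemma B.1 with $f_0(z)=\phi\{z-\sigma(w)\}$. The integral on its right side is
$$e=E\big\{|\pi'(t)/\pi(t)-\sigma(w)+\ell'(t)-(w-t)|\ \big|\ \text{data}\big\}.$$
Replacing $f$ by $f_0$ changes $F$ by $O(e)$, and $\int|x|\,dF\le C(1+e)$. In (i), $F(x)$ becomes $\{\Phi(x-a)+\Phi(x+a)\}/2$. Now (R2) and (B.2) give the claim.

*Part (ii).* By (B.2) and $\|w-t\|_2\le C$,
$$\|e\|_2\le\|\pi'/\pi-\sigma\|_2+C(\bar\delta+\zeta).$$
For $|x|\le1$, the values of $a$ and $\mu$ affect $F(x)$ only through $|z-x|\le\alpha$. After replacing $f$ by $f_0$, freezing both functions at $w$ therefore costs $O(\zeta)$. The result is
$$\sum_\pm\frac{1\pm\mu(w)}2\,\Phi\{x-\sigma(w)\mp a(w)\}.$$
Consequently
$$2F(x)-1=c_0\{x-(\sigma+\mu a)(w)\}+O(e+\zeta+\alpha^3+|x|^3).$$
If $e$ is below a small constant, (R1) bounds the conditional regret by
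$$\frac{c_0}2\big\{|(\sigma+\mu a)(w)|+C(e+\zeta+\alpha^3)\big\}^2 .$$
The cubic term is absorbed because only $|x|=O(\alpha+e+\zeta)$ is used. For larger $e$, the first-moment bound gives the same inequality. Since $\sigma+\mu a$ is $3\zeta$-Lipschitz, Minkowski's inequality proves (ii).

*Part (iii).* Write $a_0=a(0)$ and $\psi(t)=e^{-c_1|t|}$, and define
$$\pi_\pm(t)=E\{\psi(t\mp Z)\operatorname{sgn}(Z+a_0)\}.$$
The ratio $\pi_\pm/\psi$ is within $Ee^{c_1|Z|}-1$ of $2\Phi(a_0)-1$. It therefore lies in $[c,C]$ for a small fixed $c_1>0$. Give $(t,\pm1)$ density proportional to $\pi_\pm(t)$ on $[-A,A]$. All moments of $t$ are bounded, and $\pi_-(t)=\pi_+(-t)$ gives $E\varsigma=0$.

For every $w$,
$$\sum_\pm\int\pi_\pm(w+z)\phi(z)\operatorname{sgn}(z\pm a_0)\,dz=0.\tag{B.4}$$
Indeed, with independent standard normals $Z,Z'$, the plus term is $E\{\psi(w+Z'-Z)\operatorname{sgn}(Z+a_0)\operatorname{sgn}(Z'+a_0)\}$. In the minus term, replacing $Z'$ by $-Z'$ and then exchanging $Z$ and $Z'$ gives its negative.

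Suppose $|w|\le A/2$. On $|w+z|\le A$, apply Lemma B.1 to $f\propto\psi(w+z)e^{\ell(w+z)}$ and $f_0\propto\psi(w+z)\phi(z)$, whose mode is bounded. The error is $e=\int|\ell'(w+z)+z|f$. It satisfies $\|e\|_2\le C\delta_T$ by (B.2), because $\psi$ and $\pi_\pm$ are comparable.

The actual posterior is obtained by weighting $f$ with $\pi_\pm/\psi\in[c,C]$. Replace $f$ by $f_0$, replace $a(w+z)$ by $a_0$, and remove the truncation. These steps change $F$ on $[-1,1]$ by $O\{e+(1+|w|)/A\}$. The resulting law has median zero by (B.4), and its density is bounded below on $[-1,1]$. By (R2), this region contributes $O(\delta_T^2+A^{-2})$ to the regret.

If $|w|>A/2$, the loss of $w$ is at most $C|w|$. By (B.1), $w=w_0+w_1$ with $\|w_0\|_3\le C$ and $\|w_1\|_2\le C\delta_T$. Hence
$$E|w|1\{|w|>A/2\}\le2\sum_{i=0}^1E|w_i|1\{|w_i|>A/4\}\le C(A^{-2}+\delta_T^2).\qquad∎$$

### B.3 Proof of Theorem 3(a) and (b)

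Uniformly on $\Theta$, $V^2-V_k^2\asymp\tau_T$. Since $\partial_vG$ is bounded above and below on the relevant compact set, $H(b_T)-H_k(b_T)\asymp\tau_T$. The upper bounds follow from (B.1). For the lower bounds we may assume $\omega_T+\delta_T$ is small, since they are trivial otherwise. Note that $\omega_T\ge cT^{-1/2}$. Let $u\in\Theta_k$ attain $H_k(b_T)$.

*Part (a).* Regard $G$ as a function of $(v^2,a^2)$. The Lagrange condition at $u$ is
$$(\partial_{v^2}G)\,\nabla V_k^2(u)=2(\mu_0+b_T^2\,\partial_{a^2}G)\,u,\qquad\mu_0\ge0 .$$
As $b>0$, it gives $|\langle u,h\rangle|\le C\sum_jq_j^2m_j|h_j|\le C$.

Put $\Delta=T^{-1/3}+\omega_T$, $\theta^0=(1-\Delta)u$ and $A=c\Delta^{-1/2}$. For $c$ small and $|t|\le A$,
$$\|\theta(t)\|^2\le(1-\Delta)^2\|u\|^2+CA/\sqrt T+CA^2\omega_T^2\le(1-\Delta)^2\|u\|^2+\Delta .$$
The constant shift $va=(1-\Delta)b_T\sqrt{1-\|u\|^2}$ therefore satisfies (1). The value of $G$ in (B.3) is $H_k(b_T)-O(\Delta)$. Rescale a fixed density on $[-1,1]$ with finite information to $[-A,A]$. Lemma B.2(i) gives $\mathrm{Reg}=O(\Delta+\delta_T^2)$, which proves (a).

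*Part (b).* Take $\theta^0=u$ and $va(t)=b_T\sqrt{1-\|\theta(t)\|^2}$. Since $H_k(b_T)\to H(b)>c_0M$, both $a(0)$ and $1-\|u\|^2$ are bounded away from zero. Lemma B.2(iii) applies with $A=c/\omega_T$.

On $[-A,A]$, the function $t\mapsto G[V_k\{\theta(t)\},va(t)]$ is maximal at zero and has second derivative $O(\omega_T^2)$. Its prior mean is thus at least $H_k(b_T)-C\omega_T^2$. Apply (B.3). ∎

### B.4 Proof of Theorem 3(c)

Put $\rho(u)=b/\sqrt{N(u)}$, which is less than one on $\mathcal M$ by (4).

**Upper bound.** Fix $\Gamma'<\Gamma(b)$. For each $u\in\mathcal M$, some $g\in C_c^\infty(\mathbb R)$ satisfies
$$\inf_{x\ge0}\big\{x+2D(u)g'(x)-(|g(x)|+\rho(u)\sqrt x)^2\big\}>\Gamma'.\tag{B.5}$$
If $D(u)=0$, take $g=0$. Otherwise take $g(x)=-D(u)^{1/3}g_0(x/|D(u)|^{2/3})$, with the real cube root and with $g_0$ nearly optimal in (3).

The same $g$ works on a neighborhood of $u$ in $\mathcal M$. Cover $\mathcal M$ by finitely many such neighborhoods, each defined by finitely many coordinates, with functions $g_i$. Choose bounded Lipschitz functions $\chi_i$ of these coordinates that form a subordinate partition of unity on $\mathcal M$. Put $g(x,\theta)=\sum_i\chi_i(\theta)g_i(x)$. By concavity in $g$, (B.5) holds for $g(\cdot,u)$ at every $u\in\mathcal M$.

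Extend each $\nu_j$ to $\mathbb R$ by tangent lines. Estimate the target in (1) by
$$\sqrt T\widehat Q+\eta\,g(\hat x,U),\qquad\hat x=\eta^{-2}\Big\{M^2-\sum_{j\le k}q_j^2\nu_j(U_j)\Big\}.$$
Let $x=\eta^{-2}\{M^2-V_k(\theta)^2\}\ge0$. Conditions (S1)–(S3) give
$$\hat x=x-\eta S_1+O_{L^1}(\eta^4),\qquad S_1=\sum_{j\le k}q_j^2\nu_j'(\theta_j)\sqrt{\nu_j(\theta_j)}\,\xi_j .$$
The variance of $S_1$ is bounded, and $\operatorname{cov}(S_0,S_1)=D_k(\theta)$. With $g$ and $g'=\partial_xg$ evaluated at $(x,\theta)$, the estimation error is
$$S_0-\eta^2g'S_1+\eta g-d+O_{L^1}(\delta_T).$$
Uniformly over (1), the risk is therefore
$$G\Big(\big[M^2-\eta^2\{x+2D_k(\theta)g'\}\big]^{1/2},\ \eta g-d\Big)+o(\eta^2).\tag{B.6}$$

Take parameters that maximize the risk up to $o(\eta^2)$. From any subsequence, extract one along which $\theta\to u$ coordinatewise. If $u\notin\mathcal M$, the upper limit of (B.6) is at most $G\{V(u),b\sqrt{1-\|u\|^2}\}$. This is less than $c_0M$ because $b<b_{\rm free}$.

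If $u\in\mathcal M$, then $\|\theta\|\to1$ by (4). Integrating the radial derivative gives
$$\eta^2x\ge V_k(\theta/\|\theta\|)^2-V_k(\theta)^2=\{N(u)+o(1)\}(1-\|\theta\|^2).$$
Thus $|d|\le\eta\{\rho(u)+o(1)\}\sqrt x$, and $\eta^2x\to0$. By (2), (B.6) is at most
$$c_0M-\frac{c_0\eta^2}{2M}\big\{x+2D(u)g'(x,u)-(|g(x,u)|+\rho(u)\sqrt x)^2+o(1+x)\big\}.$$
Since $\rho(u)<1$, (B.5) shows that the expression in braces has lower limit at least $\Gamma'$, whether or not $x$ stays bounded. Let $\Gamma'\uparrow\Gamma(b)$.

**Lower bound.** Let $u$ attain $\Gamma(b)$. First suppose $D(u)\ne0$. Replacing $q$ by $-q$ if necessary, assume $D(u)<0$. Let $\theta^0$ be the truncation of $u$ at $k$. The Lagrange condition is $\nabla V^2(u)=2N(u)u$, so
$$2\langle\theta^0,h\rangle=D_k(u)/\{vN(u)\}.$$
Put $\varepsilon=|D(u)|^{1/3}\eta$ and $y=\varepsilon t/v$. By (B.2) and $\tau_T+\omega_T=o(\eta^2)$, uniformly for bounded $y$,
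$$1-\|\theta(t)\|^2\ge\varepsilon^2\{y/N(u)+o(1)\},\qquad V_k\{\theta(t)\}^2=M^2-\varepsilon^2\{y+o(1)\}.$$

Give $y$ a fixed density $p$ with compact support in $(0,\infty)$ and finite information. Fix $0<\rho'<\rho(u)$, or $\rho'=0$ if $b=0$. The shift $va(t)=\rho'\varepsilon\sqrt y$ satisfies (1). Extend $\sqrt y$ by constants outside a compact interval of $(0,\infty)$ containing the support of $p$. For a bounded Lipschitz function $s_0$, set
$$\sigma(t)=\varepsilon s_0(y)/v,\qquad\mu(t)=-\operatorname{clip}\{s_0(y)/(\rho'\sqrt y)\},$$
with $\mu=0$ if $\rho'=0$. Then $|\sigma+\mu a|=(\varepsilon/v)(|s_0|-\rho'\sqrt y)_+$.

Lemma B.2(ii) applies with $\alpha=O(\varepsilon)$ and $\zeta+\bar\delta=O(\varepsilon^2)$. It gives
$$v\,\mathrm{Reg}\le\frac{c_0\varepsilon^2}{2M}\Big\{\|(|s_0|-\rho'\sqrt y)_+\|_{L^2(p)}+C\|p'/p-s_0\|_{L^2(p)}+o(1)\Big\}^2 ,$$
where $C$ does not depend on $s_0$. By (2), the mean of $G$ in (B.3) is
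$$c_0M-\frac{c_0\varepsilon^2}{2M}(1-\rho'^2)\int yp+o(\varepsilon^2).$$
After $T\to\infty$, let $s_0\to p'/p$ in $L^2(p)$ and $\rho'\to\rho(u)$. This yields
$$\liminf_T\ \eta^{-2}(R_T-c_0M)\ge-\frac{c_0}{2M}|D(u)|^{2/3}\mathcal E_{\rho(u)}(p).$$
Minimize over $p$ using Proposition 2.

If $D(u)=0$, fix $\epsilon\in(0,1)$ and take $\theta^0$ to be $1-\epsilon\eta^2$ times the truncation of $u$. Both $\langle\theta^0,h\rangle$ and $D_k(\theta^0)$ tend to zero. For $|t|\le1/(\epsilon\eta)$, the line stays in $\Theta_k$ and $V_k^2\ge M^2-C\epsilon\eta^2$. Lemma B.2(i), with $a=0$ and a fixed density rescaled to this interval, gives $R_T\ge c_0M-C\epsilon\eta^2$. Let $\epsilon\downarrow0$. ∎

## C Poisson transitions and design: proofs

### C.1 Frontier and risk expansions

Write $V_k(\theta)^2=V_k(0)^2+2N_k\langle u_k,\theta\rangle$, where $u_k\in\Theta_k$ is a unit vector, and let $M_k=V_k(u_k)$. Then $H_k(0)=c_0M_k$. Since $q_jm_j$ is bounded, $N-N_k=O(b_T^2/T)$.

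For $\theta\in\Theta_k$, put $X=M_k^2-V_k(\theta)^2\in[0,4N_k]$, and let $\theta^\perp$ be the component orthogonal to $u_k$. Then
$$b_T^2(1-\|\theta\|^2)=\bar a^2-b_T^2\|\theta^\perp\|^2,\qquad\bar a^2=\frac{b_T^2}{N_k}\Big(X-\frac{X^2}{4N_k}\Big).\tag{C.1}$$
In particular, $H_k(b_T)=\max_XG(V_k,\bar a)$.

We have $2N\le L\sum_jq_j^2m_j<V(0)^2$, so $M^2>4N$. Hence, if $X=M^2-V^2>0$,
$$X-X^2/(4N)<X-(M-V)^2=2V(M-V).$$
By (2), the limiting frontier at $b=\sqrt N$ is strictly below $c_0M$ for every $X>0$. Together with (4), this gives $b_{\rm free}=\sqrt N$. In the window of Theorem 4(b), (2) and (C.1) give, as $X\to0$ and $T\to\infty$,
$$G(V_k,\bar a)=c_0M_k+\frac{c_0}{2M}(zx_TX-KX^2)+o(X^2+x_T^2).\tag{C.2}$$

**Lemma C.1.** *Let $S'=\sqrt T\sum_{j\le k}c_j(U_j-\theta_j)$ with $|c_j|\asymp|q_j|$. Let $v^2$ and $\kappa_3$ be its variance and third moment. Uniformly in $\theta$ and $d\in\mathbb R$,*
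$$E|S'+d|=G(v,d)+\frac{\kappa_3}6\,\partial_a^3G(v,d)+O(1/T).$$
*Here $\kappa_3=O(T^{-1/2})$, and $\kappa_3=D_k(\theta)/\sqrt T$ when $c_j=q_j$.*

*Proof.* The $n$th cumulant, $n\ge2$, is $T^{1-n/2}\sum_jc_j^nm_j^{n-2}\nu_j(\theta_j)$, and $c_jm_j$ is bounded. Let $\varphi$ be the characteristic function of $S'$, and put $\varphi_0(s)=e^{-v^2s^2/2}\{1+\kappa_3(is)^3/6\}$. Since $|x|$ is a constant multiple of $\int(1-\cos sx)s^{-2}\,ds$, it suffices to show that $\int|\varphi-\varphi_0|s^{-2}\,ds=O(1/T)$.

For $|s|\le c\sqrt T$, the cumulant expansion gives $|\varphi-\varphi_0|\le CT^{-1}(s^4+s^6)e^{-cs^2}$. Outside this range $\varphi_0$ is negligible. One fixed coordinate with $q_j\ne0$ gives
$$|\varphi(s)|\le\exp\big[-cT\{1-\cos(c_jm_js/\sqrt T)\}\big].$$
This bound has period of order $\sqrt T$ and integral $O(1)$ over each period. Its contribution is thus $O\{\sum_{n\ge1}(n^2T)^{-1}\}$. ∎

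Because $\partial_a^3G$ is odd in $a$, the third-moment term is $O(|d|/\sqrt T)$.

### C.2 Proof of Theorem 4(a)

The ratio $\partial_a^3G/\partial_aG$ is smooth in $(v^2,a^2)$, including at $a=0$. Hence
$$J=-\frac{D_k(\theta)}6\,\frac{\partial_a^3G}{\partial_aG}(V_k,\bar a)$$
is a uniformly Lipschitz function of the two affine functionals $X$ and $D_k(\theta)$. Their plug-in estimates, projected onto their ranges, give $\hat J$ with $E|\hat J-J|=O(T^{-1/2})$.

Use the estimator $\sqrt T\widehat Q+\hat J/\sqrt T$. By convexity in $d$, its risk is at most $\max_\pm E|S+J/\sqrt T\pm\bar a|+C/T$. By Lemma C.1, the two expectations equal
$$G(V_k,\bar a)\pm T^{-1/2}\big(J\,\partial_aG+D_k\,\partial_a^3G/6\big)+O(1/T).$$
The middle term vanishes, which proves the upper bound.

For the lower bound, use the prior from the proof of Theorem 3(b) in the first inequality of (B.3). Now $\delta_T=T^{-1/2}$, so the regret is $O(\omega_T^2)$. By Lemma C.1, the risk of $\sqrt T\widehat Q$ differs from $G$ by $\varsigma T^{-1/2}J_1(t)+O(1/T)$, where $|J_1(t)-J_1(0)|\le C\omega_T|t|$. Since $E\varsigma=0$, the prior mean of this difference is $O(\omega_T^2)$. ∎

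### C.3 Proof of Theorem 4(b)

Assume $D<0$, as we may. Put
$$\varepsilon=|D|^{1/3}\eta,\qquad y=X/\varepsilon^2,\qquad Y=(\tfrac12\log T)^{2/3}.$$
Then $x_T=\varepsilon^2Y$ and $\exp(-\frac23Y^{3/2})=T^{-1/3}$.

**Upper bound.** Fix $\vartheta>1$. For $y\ge-1$ let
$$g(y)=(\vartheta-1)\exp\{-\tfrac23\vartheta(y+2)^{3/2}\},$$
and extend $g$ to a bounded function on $\mathbb R$ with two bounded derivatives. For $y\ge0$,
$$2g'+2\sqrt y\,g+g^2\le-(\vartheta-1)\sqrt{y+2}\,g,\qquad\sup_{|y'-y|\le1}|g''(y')|\le Cg(y)^{3/4}.\tag{C.3}$$
The plug-in estimate of $y$ is $\hat y=y+\varepsilon S_2/D$, where $S_2=\sqrt T\sum_{j\le k}q_j^2m_j(U_j-\theta_j)$. This variable has bounded fourth moment, and $\operatorname{cov}(S,S_2)=D_k(\theta)$.

The estimator $\sqrt T\widehat Q+\varepsilon g(\hat y)$ has error
$$S+\varepsilon^2g'(y)S_2/D+\varepsilon g(y)-d$$
plus a Taylor remainder. Splitting according to whether $|\hat y-y|\le1$ bounds the $L^1$ norm of the remainder by
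$$C\{\varepsilon^3g(y)^{3/4}+\varepsilon^5\}\le C\{\varepsilon^{7/3}g(y)+\varepsilon^5\},$$
by Young's inequality.

By Section C.1, sequences with $X$ bounded away from zero have limiting risk below $c_0M$. So let $X\to0$. Then $\|\theta-u_k\|\to0$, $D_k(\theta)\to D$ and $\bar a\le\{1+o(1)\}\varepsilon\sqrt y$.

Apply Lemma C.1 to the linear part of the error. Its variance is $V_k^2+\{2+o(1)\}\varepsilon^2g'(y)+O(\varepsilon^4)$, and the shift is at most $\bar a+\varepsilon g(y)$ in absolute value. The third-moment term is $O\{\varepsilon^4(1+\sqrt y)\}=o(X^2+x_T^2)$. Both derivatives of $G$ in $(v^2,a^2)$ tend to $c_0/(2M)$. By (C.3), the risk is therefore at most
$$G(V_k,\bar a)-c\,\varepsilon^2g(y)+o(X^2+x_T^2).$$
If $X\le x_T/\vartheta$, then $g(y)\ge T^{-1/(3\sqrt\vartheta)+o(1)}$, so $\varepsilon^2g(y)/x_T^2\to\infty$. For the remaining $X$, (C.2) gives the upper bound in (6) with $s\ge1/\vartheta$. Let $\vartheta\downarrow1$.

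**Lower bound.** Fix $s>1$ and put $y_0=sY$. Let $\theta^0$ be the multiple of $u_k$ with $X=sx_T$. Along its efficient line, $y=y_0+\varepsilon't$ with $\varepsilon'\sim\varepsilon/M$. The summability assumption makes $\|h\|$ bounded, so
$$\|\theta(t)^\perp\|^2=t^2\|h^\perp\|^2/T\le C\varepsilon^4(y-y_0)^2 .$$
On $1\le y\le2y_0$, take the maximal shift $va(t)=b_T\sqrt{1-\|\theta(t)\|^2}$, and extend it by constants. By (C.1), $a=\{1+o(1)\}\varepsilon'\sqrt y$ uniformly on this interval, and $|a'(t)|\le C\varepsilon^2$. Define
$$\mu=\operatorname{clip}(y-y_0),\qquad\sigma=-\mu a,\qquad\pi(t)\propto\chi^2\exp\int_0^t\sigma,\qquad\chi=\min(1,\,y-1,\,2y_0-y)_+ .$$

The exponent equals $-\{1+o(1)\}\int_{y_0}^y\operatorname{clip}(x-y_0)\sqrt x\,dx$. It is at least $-C\sqrt Y(y-y_0)^2$ for $|y-y_0|\le1$, and at most $-c\sqrt Y|y-y_0|$ elsewhere. In the variable $y$, the normalizing constant is thus at least $cY^{-1/4}$, and $E(y-y_0)^2=O(1)$. On the two unit intervals where $\chi$ varies, the exponential factor is at most $T^{-s^{3/2}/3+o(1)}$. Therefore
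$$\|\pi'/\pi-\sigma\|_2^2\le\varepsilon^2\,T^{-s^{3/2}/3+o(1)}=o(\varepsilon^4).$$

Lemma B.2(ii) applies with $\sigma+\mu a=0$, $\alpha=O(\varepsilon\sqrt Y)$, $\zeta=O(\varepsilon^2\sqrt Y)$ and $\bar\delta=O(\varepsilon^2)$. It gives $\mathrm{Reg}=O(\varepsilon^4Y)=o(x_T^2)$. By Lemma C.1 and (C.1),
$$E|S-\varsigma va(t)|\ge E\,G(V_k,\bar a)-O(\varepsilon^4\sqrt Y).$$
Under the prior, $X/x_T\to s$ in $L^2$. Hence (C.2) and (B.3) give
$$R_T\ge c_0M_k+\frac{c_0}{2M}\{zs-Ks^2+o(1)\}x_T^2 .$$
Take the supremum over $s>1$. ∎

### C.4 Proof of Corollary 5

The cutoff $\lceil T^{1/(2r)}\log T\rceil$ satisfies the conditions of Theorem 3(c) with $b=0$. Its risk bounds $R_E^*(T)$ from above. The lower-bound priors for $b=0$ have zero tail, so the additional coordinates of the full experiment are ancillary under them. Thus $\sqrt TR_E^*(T)$ obeys (5) with $\Gamma(0)$, and division gives the expansion of $\Lambda_T$.

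If $D\ne0$ on $\mathcal M$, Proposition 2 and compactness make $\Gamma$ continuous and strictly decreasing. Consecutive tail radii have ratio tending to one, so every $b'\in(0,b_{\rm free})$ is the limiting radius of some cutoff sequence $k_T'$. The minimax risk is nonincreasing in the cutoff.

If $b_T\to0$, then $k_T\ge k_T'$ eventually. Letting $b'\downarrow0$ gives $T^{1/3}(\Lambda_T-1)\to0$. Otherwise, for some $b'>0$ we have $k_T\le k_T'$ along a subsequence, and there $T^{1/3}(\Lambda_T-1)$ is bounded away from zero. Finally, $b_T\to0$ is equivalent to $k_T/T^{1/(2r)}\to\infty$. ∎
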